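\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the particle error bounds for mirror descent\\ in latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the $L^p$ error bounds of Crucinio (2025, Proposition 3) for a sequential Monte Carlo implementation of mirror descent in latent variable models. The proof uses one sampling inequality per iteration and one covariance identity, and needs no auxiliary lemmas. It gives the full statement under weaker assumptions. We also examine the other two convergence results of that paper. The global convergence claimed for the exact iteration is false, and the corollary drawn from it has incompatible hypotheses. We prove corrected versions of both under an additional condition on the score.
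\end{abstract}

\section{Introduction}

A latent variable model specifies a joint density $p_\theta(x,y)$ for data $y$ and an unobserved variable $x\in\X$. Maximum marginal likelihood estimation (MMLE) asks for
\[
\theta^\star\in\arg\max_{\theta\in\R^{d_\theta}}p_\theta(y),\qquad p_\theta(y)=\int p_\theta(x,y)\,dx,
\]
usually together with the posterior $p_{\theta^\star}(\cdot|y)$. This pair minimises a free energy. Coordinate descent on the free energy is the expectation-maximisation (EM) algorithm \citep{neal}, and gradient descent leads to the particle methods of \citet{kuntz}.

\citet{cru}, cited below as [C], applies mirror descent instead and implements it by sequential Monte Carlo (SMC). The main theorem on this algorithm is [C, Proposition 3]: with $N$ particles, the parameter and the weighted sample are within $\mathcal O(N^{-1/2})$ of the exact iterates in every $L^p$. The difficulty is feedback, since the particles determine the parameters, which determine the later weights and kernels. The proof in [C, Appendix C] sets up a Feynman--Kac model and combines a moment inequality with five lemmas, on Lipschitz continuity of the weights, the parameter update, resampling, mutation and reweighting. We know of no other proof. In related settings, \citet{beskos} obtain a law of large numbers and a central limit theorem for adaptive SMC with weights bounded uniformly in the adapted parameter, while \citet{cuin} analyse an idealised SMC optimiser and leave its finite-particle theory open.

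Our proof (Proposition~\ref{prop:lp}, Appendix~\ref{app:lp}) never estimates the random weights themselves. The sample weighted with the estimated parameters is an exponential tilt of the same sample weighted with the exact ones. The derivative of an average along this tilt is a covariance, and it is bounded whatever the size of the weights. What remains is a linear error, which splits into three terms with immediate bounds. The Lipschitz lemma of [C] is thereby avoided, and this matters: under the convexity assumed there, that lemma holds only for models which do not depend on $\theta$ (Remark~\ref{rem:weights}).

The ingredients are classical. Taking the supremum over test functions outside the $L^p$ norm follows \citet{rvh} and \citet{law}. Resampling and mutation are treated as one step in \citet{delmoral} and \citet{beskos}, and we handle the normalising constant as \citet{crisan} do. The covariance identity is the standard one for exponential families; \citet{sprungk} gives related perturbation bounds for posteriors. Our estimate for the parameter update is essentially that of [C].

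Two further convergence results are stated in [C]. Its Proposition 2, on the exact iteration, cannot be proved at full strength, because it is false. We give a counterexample and prove a version with an extra hypothesis. Its Corollary 1 is true only because no model satisfies its assumptions, and we replace it by a non-vacuous bound. The proof of the main theorem is independent of these corrections.

Section~\ref{sec:md} treats the exact iteration and Section~\ref{sec:smc} its particle approximation; Section~\ref{sec:end} concludes. Our Propositions~\ref{prop:md} and~\ref{prop:lp} and Corollary~\ref{cor:global} carry the numbers of their counterparts in [C]. All proofs are in the appendices.

\subsection*{Notation}
Distributions are identified with their densities for the Lebesgue or counting measure on $\X$. We write $\mu(\varphi)=\int\varphi\,d\mu$, $M\varphi(x)=\int M(x,dv)\varphi(v)$, $\osc f=\sup f-\inf f$ and $\norm{Z}_{L^p}=\E[\norm Z^p]^{1/p}$, where $\norm\cdot$ is the Euclidean norm. Set $U(\theta,x)=-\log p_\theta(x,y)$. Throughout, $p_\theta(y)<\infty$ and $U$ is differentiable in $\theta$. Both $p_\theta(\cdot,y)$ and the initial density $\mu_0$ are positive on $\X$, as is needed to define $\nabla_\theta U$ and the weights. All functions and kernels are jointly measurable. Step sizes $\gamma_n$ lie in $[0,1]$, and $\bar\gamma_n=\max_{1\le k\le n}\gamma_k$ with $\bar\gamma_0=0$.

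\section{Mirror descent for maximum likelihood}\label{sec:md}

\subsection{Background on the exact iteration}

For $z=(\theta,\nu)$ the free energy is
\[
\F(z)=\int\log\frac{\nu(x)}{p_\theta(x,y)}\,\nu(x)\,dx=\KL(\nu|p_\theta(\cdot|y))-\log p_\theta(y).
\]
If $\theta^\star$ exists, the minimum of $\F$ is $\F^\star=-\log p_{\theta^\star}(y)$, attained at $z^\star=(\theta^\star,p_{\theta^\star}(\cdot|y))$. Let $h$ be convex and differentiable with $\nabla h$ a bijection of $\R^{d_\theta}$, and put
\[
B_h(\theta|\theta')=h(\theta)-h(\theta')-\ip{\nabla h(\theta'),\theta-\theta'},\qquad B(z|z')=B_h(\theta|\theta')+\KL(\nu|\nu').
\]
The mirror descent iterates $z_n=(\theta_n,\mu_n)$ of [C] are defined by
\begin{align}
\nabla h(\theta_n)&=\nabla h(\theta_{n-1})-\gamma_n\,\mu_{n-1}(\nabla_\theta U(\theta_{n-1},\cdot)),\label{eq:theta}\\
\mu_n(x)&\propto\mu_{n-1}(x)^{1-\gamma_n}\,p_{\theta_{n-1}}(x,y)^{\gamma_n}.\label{eq:mu}
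\end{align}
The right-hand side of \eqref{eq:mu} is integrable by H\"older's inequality.

\subsection{Convergence of the exact iteration}

The following condition is [C, Assumption 1].

\begin{assumption}\label{ass:convex}
There are $l\ge0$ and $L>0$ such that, for all $\theta,\theta',x$,
\[
lB_h(\theta'|\theta)\le U(\theta',x)-U(\theta,x)-\ip{\nabla_\theta U(\theta,x),\theta'-\theta}\le LB_h(\theta'|\theta).
\]
\end{assumption}

Under this assumption alone, and for $\gamma_n\le\min(l,1,L^{-1})^{-1}$, [C, Proposition 2] asserts that
\begin{equation}\label{eq:claim}
\F(z_n)-\F^\star\le\gamma_1^{-1}\prod_{k=1}^n(1-\gamma_k\min(l,1))\,B(z^\star|z_0).
\end{equation}
We test this on the mixture model of [C, Section 4.1], where EM is known to have spurious fixed points \citep{xu}.

\begin{example}\label{ex:mix}
Let $\X=\{-1,1\}$, $p(x)\propto e^{\beta x}$, $y|x\sim\mathcal N(x\theta,1)$ and $h(\theta)=\theta^2/2$. Then $U(\theta,x)=\theta^2/2-x(y\theta+\beta)+\mathrm{const}$, so Assumption~\ref{ass:convex} holds with $l=L=1$. Writing $\mu_n(x)\propto e^{u_nx}$, the iteration becomes
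\begin{equation}\label{eq:mix}
(\theta_n,u_n)=(1-\gamma_n)(\theta_{n-1},u_{n-1})+\gamma_n(y\tanh u_{n-1},\ y\theta_{n-1}+\beta).
\end{equation}
\end{example}

\begin{prop}[Counterexample]\label{prop:false}
In Example~\ref{ex:mix} take $y=2$, $\beta=1$ and $\theta_0,u_0\le-1$. Then $\theta^\star$ is unique, and $\F(z_n)-\F^\star\ge2-\log2$ for all $n$ and all step sizes in $[0,1]$.
\end{prop}

For any constant step size in $(0,1]$ the right-hand side of \eqref{eq:claim} tends to zero, so \eqref{eq:claim} fails. In [C] the left-hand side is printed as $\F(z_n)-\log p_{\theta^\star}(y)$. That quantity is larger still, because $p_{\theta^\star}(y)<1$ here.

The obstruction is that $\F$ is convex in each argument but not jointly. The proof in [C] applies the three-point inequality as though $\theta_{n+1}$ were computed from $\mu_{n+1}$, and $\mu_{n+1}$ from the comparison parameter. This discards the interaction between the two arguments, which we control as follows.

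\begin{assumption}\label{ass:score}
There is $K<\infty$ such that $\norm{\nabla_\theta U(\theta,x)-\nabla_\theta U(\theta,x')}\le2K$ for all $\theta,x,x'$.
\end{assumption}

The mean value theorem applied to $U(\cdot,x)-U(\cdot,x')$ then gives
\begin{equation}\label{eq:osc}
\osc\big(U(\theta,\cdot)-U(\theta',\cdot)\big)\le2K\norm{\theta-\theta'}.
\end{equation}
The next result is proved in Appendix~\ref{app:md} by the relative smoothness method of \citet{lu} and \citet{aubin}, keeping the interaction terms. \citet{bpy} bound a similar interaction between blocks in coordinate ascent variational inference.

\begin{prop}[Corrected convergence of mirror descent]\label{prop:md}
Let Assumptions~\ref{ass:convex} and~\ref{ass:score} hold, with $B_h(\theta|\theta')\ge\norm{\theta-\theta'}^2/2$ for all $\theta,\theta'$. Suppose that $\theta^\star$ exists and $B(z^\star|z_0)<\infty$. Set
\[
\lambda=\tfrac12\Big(l+1-\sqrt{(l-1)^2+4K^2}\Big),\qquad
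\Lambda=\tfrac12\Big(L+1+\sqrt{(L-1)^2+4K^2}\Big).
\]
If $0<\gamma_k\le1/\Lambda$ for all $k$, then for all $n\ge1$
\[
\gamma_1\big(\F(z_n)-\F^\star\big)+B(z^\star|z_n)\le\prod_{k=1}^n(1-\gamma_k\lambda)\,B(z^\star|z_0).
\]
\end{prop}

The rate $\lambda$ is positive exactly when $K^2<l$, and equals the rate $\min(l,1)$ of \eqref{eq:claim} when $K=0$. The threshold cannot be raised to $K^2<cl$ for any $c>1$. Indeed, in Example~\ref{ex:mix} with $\beta=0$ we have $K=|y|$ and $l=1$, and $(0,0)$ is a fixed point of \eqref{eq:mix}. For $|y|>1$, however, $\theta=0$ is a strict local minimum of $p_\theta(y)\propto e^{-\theta^2/2}\cosh(y\theta)$.

\section{Sequential Monte Carlo approximation}\label{sec:smc}

\subsection{Background on the algorithm}

In this section $h=\norm\cdot^2/2$, as in [C, Proposition 3]. For an arbitrary parameter sequence $\vartheta_{0:n-1}$, the weights of [C] are given by
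\begin{equation}\label{eq:w}
\log w_n(x;\vartheta_{0:n-1})=\sum_{j=0}^{n-1}a_{n,j}U(\vartheta_j,x)-\gamma_n\prod_{k=1}^{n-1}(1-\gamma_k)\,\log\mu_0(x),
\end{equation}
where $a_{n,n-1}=-\gamma_n$ and $a_{n,j}=\gamma_n\gamma_{j+1}\prod_{k=j+2}^{n-1}(1-\gamma_k)$ for $j\le n-2$. In particular $|a_{n,j}|\le1$. Unrolling \eqref{eq:mu} shows that $\mu_n\propto w_n(\cdot;\theta_{0:n-1})\mu_{n-1}$. The algorithm also uses Markov kernels $M_{n,\vartheta_{0:n-2}}$ such that $M_{n,\theta_{0:n-2}}$ leaves $\mu_{n-1}$ invariant.

Algorithm 1 of [C] starts from $\theta_0^N=\theta_0$, independent $X_0^1,\dots,X_0^N\sim\mu_0$ and $W_0^i=1/N$. Write $\mu_n^N=\sum_iW_n^i\delta_{X_n^i}$. Iteration $n\ge1$ consists of four steps.
\begin{enumerate}
\item \emph{Update:} $\theta_n^N=\theta_{n-1}^N-\gamma_n\,\mu_{n-1}^N(\nabla_\theta U(\theta_{n-1}^N,\cdot))$.
\item \emph{Resample:} if $n>1$, draw $\widetilde X_{n-1}^1,\dots,\widetilde X_{n-1}^N$ independently from $\mu_{n-1}^N$; if $n=1$, keep $\widetilde X_0^i=X_0^i$.
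\item \emph{Propose:} draw $X_n^i\sim M_{n,\theta^N_{0:n-2}}(\widetilde X_{n-1}^i,\cdot)$ independently.
\item \emph{Reweight:} take $W_n^i\propto w_n(X_n^i;\theta^N_{0:n-1})$ with $\sum_iW_n^i=1$.
\end{enumerate}

\subsection{Convergence properties}

We keep the kernel condition [C, Assumption 2], and require bounded weights only along the exact parameter sequence.

\begin{assumption}\label{ass:kernel}
There is $\rho<\infty$ such that, for all $n$, all bounded $\varphi$ and all parameter sequences $\vartheta,\vartheta'$,
\[
\norm{M_{n,\vartheta_{0:n-2}}\varphi-M_{n,\vartheta'_{0:n-2}}\varphi}_\infty\le\rho\norm\varphi_\infty\sum_{j=0}^{n-2}\norm{\vartheta_j-\vartheta_j'}.
\]
\end{assumption}

\begin{assumption}\label{ass:weights}
For each $n\ge1$, the function $x\mapsto w_n(x;\theta_{0:n-1})$ is bounded. Equivalently, $b_n:=\norm{\mu_n/\mu_{n-1}}_\infty<\infty$.
\end{assumption}

We can now state the main result, which is proved in Appendix~\ref{app:lp}.

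\begin{prop}[$L^p$ error bounds]\label{prop:lp}
Let $\nabla_\theta U(\cdot,x)$ be $L$-Lipschitz for every $x$, and let Assumptions~\ref{ass:score}--\ref{ass:weights} hold. For all $n\ge0$ and $p\ge1$ there are finite constants $C_{p,n},D_{p,n}$, given in \eqref{eq:constants}, such that for all $N\ge1$ and all bounded $\varphi$
\[
\norm{\mu_n^N(\varphi)-\mu_n(\varphi)}_{L^p}\le C_{p,n}\frac{\norm\varphi_\infty}{N^{1/2}},\qquad
\norm{\theta_n^N-\theta_n}_{L^p}\le D_{p,n}\frac{\bar\gamma_n}{N^{1/2}}.
\]
\end{prop}

This contains [C, Proposition 3] in full. The hypotheses there are our Assumptions~\ref{ass:convex} and~\ref{ass:kernel}, bounded weights, bounded $\nabla_\theta U$ and non-decreasing step sizes in $[0,1]$. For $h=\norm\cdot^2/2$, the two inequalities of Assumption~\ref{ass:convex} imply that $\nabla_\theta U(\cdot,x)$ is $L$-Lipschitz \citep[Theorem 2.1.5]{nesterov}, a fact also used in [C]. Assumption~\ref{ass:score} holds with $K=\norm{\nabla_\theta U}_\infty$, Assumption~\ref{ass:weights} is immediate, and $\bar\gamma_n=\gamma_n$ for $n\ge1$.

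\begin{remark}\label{rem:weights}
The condition $\norm{w_n}_\infty<\infty$ in [C] may be read for fixed parameters or uniformly over them, and Proposition~\ref{prop:lp} covers both readings. The original proof uses the second to show that $w_n$ is globally Lipschitz in the parameters [C, Lemma 2]. But $w_n$ depends on $\vartheta_{n-2}$ through the factor $\exp(\gamma_n\gamma_{n-1}U(\vartheta_{n-2},x))$, and a non-constant convex function grows at least linearly along some ray. So, for positive step sizes and under Assumption~\ref{ass:convex}, the weights with $n\ge2$ are neither uniformly bounded nor globally Lipschitz unless $U$ is constant in $\theta$.
\end{remark}

The global bound [C, Corollary 1] assumes both $l>0$ and $\norm{\nabla_\theta U}_\infty<\infty$. These are incompatible on $\R^{d_\theta}$, since the first gives $\norm{\nabla_\theta U(\theta,x)-\nabla_\theta U(0,x)}\ge l\norm\theta$. Assumption~\ref{ass:score} restricts only the variation in $x$ and does allow strong convexity. This leads to the following replacement, proved in Appendix~\ref{app:cor}.

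\begin{cor}\label{cor:global}
Under the conditions of Proposition~\ref{prop:md} with $h=\norm\cdot^2/2$, and Assumptions~\ref{ass:kernel} and~\ref{ass:weights}, for all $n,N\ge1$
\[
\norm{\theta_n^N-\theta^\star}_{L^2}\le\sqrt{\big(2\KL(p_{\theta^\star}(\cdot|y)|\mu_0)+\norm{\theta^\star-\theta_0}^2\big)\prod_{k=1}^n(1-\gamma_k\lambda)}+D_{2,n}\frac{\bar\gamma_n}{N^{1/2}}.
\]
\end{cor}

Example~\ref{ex:mix} with $|y|<1$ meets these conditions with $\lambda=1-|y|>0$ and $\Lambda=1+|y|$. One may use the Metropolis kernel which flips $x$ with probability $\min(1,e^{-2u_{n-1}x})$. Since $u_{n-1}$ is affine in $\theta_{0:n-2}$ with coefficients of modulus at most $|y|$, Assumption~\ref{ass:kernel} holds with $\rho=4|y|$.

\section{Conclusions}\label{sec:end}

The $L^p$ bounds of [C] follow from two scalar recursions, once the estimated weights are viewed as a tilt of the exact ones. The argument needs neither convexity nor monotone step sizes, and it bounds the weights along a single deterministic trajectory. As in [C], the constants grow with $n$, and we make no claim of uniformity in time. Convergence of the exact iterates to the MMLE is a separate matter. It can fail under strong convexity in $\theta$ alone, and for small constant step sizes it holds at a geometric rate when $K^2<l$.

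\appendix

\section{Proofs for Section~\ref{sec:md}}

\subsection{Proof of Proposition~\ref{prop:false}}

The likelihood is proportional to $q(\theta)=e^{-\theta^2/2}\cosh(2\theta+1)$, which vanishes at infinity and so has a maximiser. Since $q(\theta)>q(-\theta)$ for $\theta>0$, every maximiser is a non-negative zero of $(\log q)'(\theta)=2\tanh(2\theta+1)-\theta$. This function is concave on $[0,\infty)$ and positive at $0$, so $\theta^\star$ is unique.

If $\theta,u\le-1$, then $2\tanh u\le-1$ and $2\theta+1\le-1$. By \eqref{eq:mix}, the iterates therefore stay in the convex set $\{\theta\le-1,\ u\le-1\}$. There $q(\theta)\le\exp(-\theta^2/2+2|\theta|-1)\le e$, whereas $q(2)\ge e^3/2$. Hence
\[
\F(z_n)-\F^\star\ge\log\frac{q(2)}{q(\theta_n)}\ge2-\log2.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:md}}\label{app:md}

Fix $n\ge0$ and write $\gamma=\gamma_{n+1}$ and $G=\nabla_\theta U(\theta_n,\cdot)$. Let $Z$ be the normalising constant of $\mu_{n+1}$ in \eqref{eq:mu}. Taking logarithms there and integrating against any density $\nu$ gives
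\begin{equation}\label{eq:gibbs}
\gamma\F(\theta_n,\nu)+(1-\gamma)\KL(\nu|\mu_n)=\KL(\nu|\mu_{n+1})-\log Z.
\end{equation}
Each integrand has an integrable negative part, so this holds in $(-\infty,\infty]$; terms with the factor $1-\gamma$ are omitted when $\gamma=1$. For $\nu=\mu_{n+1}$ both terms on the left must be finite. By \eqref{eq:osc}, finiteness of $\F(\theta,\nu)$ does not depend on $\theta$, so $\F(z_{n+1})<\infty$.

Let $z=(\theta,\nu)$ have $\F(z)$ and $B(z|z_n)$ finite. Assumption~\ref{ass:convex} and the update \eqref{eq:theta} give
\begin{align*}
\F(z_{n+1})&\le\F(\theta_n,\mu_{n+1})+\ip{\mu_{n+1}(G),\theta_{n+1}-\theta_n}+LB_h(\theta_{n+1}|\theta_n),\\
\F(z)&\ge\F(\theta_n,\nu)+\ip{\nu(G),\theta-\theta_n}+lB_h(\theta|\theta_n),\\
\gamma\ip{\mu_n(G),\theta_{n+1}-\theta}&=B_h(\theta|\theta_n)-B_h(\theta|\theta_{n+1})-B_h(\theta_{n+1}|\theta_n).
\end{align*}
Define the interaction $J(z)=\ip{(\nu-\mu_n)(G),\theta-\theta_n}$. Subtract the second line from the first and multiply by $\gamma$. Substituting the third line, and \eqref{eq:gibbs} at $\nu$ and at $\mu_{n+1}$, we obtain
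\begin{align}
\gamma\big(\F(z_{n+1})-\F(z)\big)&+B(z|z_{n+1})
\le\big[(1-\gamma l)B_h(\theta|\theta_n)+(1-\gamma)\KL(\nu|\mu_n)-\gamma J(z)\big]\notag\\
&-\big[(1-\gamma L)B_h(\theta_{n+1}|\theta_n)+(1-\gamma)\KL(\mu_{n+1}|\mu_n)-\gamma J(z_{n+1})\big].\label{eq:step}
\end{align}
Pinsker's inequality, $\sup_A|\nu(A)-\mu_n(A)|\le\sqrt{\KL(\nu|\mu_n)/2}$, and Assumption~\ref{ass:score} yield
\[
|J(z)|\le2K\norm{\theta-\theta_n}\sqrt{\KL(\nu|\mu_n)/2}\le2K\sqrt{B_h(\theta|\theta_n)\KL(\nu|\mu_n)},
\]
and likewise at $z_{n+1}$. The number $\lambda$ is the smallest eigenvalue of the quadratic form $ls^2-2Kst+t^2$, and $\Lambda$ is the largest eigenvalue of $Ls^2+2Kst+t^2$; in particular $\lambda\le1\le\Lambda$. So the first bracket in \eqref{eq:step} is at most $(1-\gamma\lambda)B(z|z_n)$. If $\gamma<1$, the second is at least $(1-\gamma\Lambda)B(z_{n+1}|z_n)\ge0$. If $\gamma=1$, then $\Lambda=1$ forces $K=0$ and $L\le1$, and the second bracket is again non-negative. Thus
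\[
\gamma_{n+1}\big(\F(z_{n+1})-\F(z)\big)+B(z|z_{n+1})\le(1-\gamma_{n+1}\lambda)B(z|z_n).
\]

Put $\delta_n=\F(z_n)-\F^\star\ge0$ and $r_n=B(z^\star|z_n)$. Taking $z=z_n$ shows that $\delta_{n+1}\le\delta_n$ for $n\ge1$. Taking $z=z^\star$ shows, inductively, that every $r_n$ is finite and
\[
\gamma_{n+1}\delta_{n+1}+r_{n+1}\le(1-\gamma_{n+1}\lambda)r_n.
\]
For $n=0$ this is the claim at time $1$. For $n\ge1$, add the inequality $(\gamma_1-\gamma_{n+1})\delta_{n+1}\le(1-\gamma_{n+1}\lambda)\gamma_1\delta_n$, which holds because $\gamma_k\lambda\le1$ for all $k$ and $0\le\delta_{n+1}\le\delta_n$. We get $\gamma_1\delta_{n+1}+r_{n+1}\le(1-\gamma_{n+1}\lambda)(\gamma_1\delta_n+r_n)$, and the claim follows by induction. \qed

\section{Proofs for Section~\ref{sec:smc}}

\subsection{Proof of Proposition~\ref{prop:lp}}\label{app:lp}

The only result we quote is the Marcinkiewicz--Zygmund inequality (see, e.g., \citealp[Lemma 7.3.3]{delmoral}). For each $p\ge1$ there is $c_p<\infty$ such that any independent $\xi_1,\dots,\xi_N$ with values in $[-1,1]$ satisfy
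\begin{equation}\label{eq:mz}
\Big\Vert\frac1N\sum_{i=1}^N(\xi_i-\E\xi_i)\Big\Vert_{L^p}\le\frac{c_p}{N^{1/2}}.
\end{equation}
With the supremum taken over deterministic functions, set
\[
e_n=\sup_{\norm\varphi_\infty\le1}\norm{(\mu_n^N-\mu_n)(\varphi)}_{L^p},\qquad t_n=\norm{\theta_n^N-\theta_n}_{L^p}.
\]
Then $t_0=0$ and $e_0\le c_pN^{-1/2}$. Fix $n\ge1$.

\paragraph{The parameter.}
Subtracting the two updates and using the Lipschitz bound,
\[
\norm{\theta_n^N-\theta_n}\le(1+\gamma_nL)\norm{\theta_{n-1}^N-\theta_{n-1}}+\gamma_n\norm{(\mu_{n-1}^N-\mu_{n-1})(\nabla_\theta U(\theta_{n-1},\cdot))}.
\]
Each coordinate of $\nabla_\theta U(\theta_{n-1},\cdot)$ is within $K$ of a constant, and $\mu_{n-1}^N-\mu_{n-1}$ vanishes on constants. Hence
\begin{equation}\label{eq:t}
t_n\le(1+L)t_{n-1}+\gamma_nd_\theta Ke_{n-1}.
\end{equation}

\paragraph{The measure.}
Let $\norm\varphi_\infty\le1$ and put
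\[
\eta=\frac1N\sum_{i=1}^N\delta_{X_n^i},\qquad g=\frac{\mu_n}{\mu_{n-1}},\qquad R(\varphi)=\eta(g\varphi)-\mu_n(\varphi),\qquad\Delta=\sum_{j<n}\norm{\theta_j^N-\theta_j}.
\]
By \eqref{eq:w} and \eqref{eq:osc}, the function $f=\log w_n(\cdot;\theta^N_{0:n-1})-\log w_n(\cdot;\theta_{0:n-1})$ has $\osc f\le2K\Delta$. Consider the finitely supported probability measures $\nu_s\propto e^{sf}g\,\eta$, $s\in[0,1]$. They satisfy
\[
\nu_1=\mu_n^N,\qquad\frac d{ds}\nu_s(\varphi)=\Cov_{\nu_s}(f,\varphi),\qquad\nu_0(\varphi)-\mu_n(\varphi)=R(\varphi)-\nu_0(\varphi)R(1),
\]
the last identity because $\nu_0(\varphi)\eta(g)=\eta(g\varphi)$. A standard deviation is at most half the oscillation, so the covariance has modulus at most $K\Delta$. Therefore, for every realisation,
\begin{equation}\label{eq:tilt}
|\mu_n^N(\varphi)-\mu_n(\varphi)|\le K\Delta+|R(\varphi)|+|R(1)|.
\end{equation}

Write $M=M_{n,\theta_{0:n-2}}$ and $M^N=M_{n,\theta^N_{0:n-2}}$. By invariance $\mu_{n-1}M(g\varphi)=\mu_n(\varphi)$, so
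\[
R(\varphi)=(\eta-\mu_{n-1}^NM^N)(g\varphi)+\mu_{n-1}^N(M^N-M)(g\varphi)+(\mu_{n-1}^N-\mu_{n-1})(M(g\varphi)).
\]
Given all particles $X_k^i$ with $k<n$, the $X_n^i$ are independent and the average of their laws is $\mu_{n-1}^NM^N$. (For $n>1$ each has this law; for $n=1$ the laws are $M^N(X_0^i,\cdot)$.) Since $\norm{g\varphi}_\infty\le b_n$, a conditional application of \eqref{eq:mz} bounds the first term by $b_nc_pN^{-1/2}$ in $L^p$. The second has modulus at most $b_n\rho\Delta$ by Assumption~\ref{ass:kernel}. The third is at most $b_ne_{n-1}$ in $L^p$, because $M(g\varphi)$ is deterministic and bounded by $b_n$. Using these bounds in \eqref{eq:tilt}, for $\varphi$ and for $1$, gives
\begin{equation}\label{eq:e}
e_n\le2b_n\big(c_pN^{-1/2}+e_{n-1}\big)+(K+2\rho b_n)\sum_{j<n}t_j.
\end{equation}

\paragraph{Induction.}
Define $C_{p,0}=c_p$, $D_{p,0}=0$ and
\begin{equation}\label{eq:constants}
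\begin{aligned}
C_{p,n}&=2b_n(c_p+C_{p,n-1})+(K+2\rho b_n)\sum_{j<n}D_{p,j},\\
D_{p,n}&=(1+L)D_{p,n-1}+d_\theta KC_{p,n-1}.
\end{aligned}
\end{equation}
Since $\max(\gamma_n,\bar\gamma_{n-1})=\bar\gamma_n\le1$, the recursions \eqref{eq:t} and \eqref{eq:e} give $e_n\le C_{p,n}N^{-1/2}$ and $t_n\le D_{p,n}\bar\gamma_nN^{-1/2}$ for all $n$. \qed

\subsection{Proof of Corollary~\ref{cor:global}}\label{app:cor}

Proposition~\ref{prop:md} gives $\norm{\theta_n-\theta^\star}^2\le2B(z^\star|z_n)\le2\prod_{k=1}^n(1-\gamma_k\lambda)B(z^\star|z_0)$. Assumption~\ref{ass:convex} makes $\nabla_\theta U(\cdot,x)$ $L$-Lipschitz, so Proposition~\ref{prop:lp} with $p=2$ bounds $\norm{\theta_n^N-\theta_n}_{L^2}$. The triangle inequality completes the proof. \qed

\end{document}
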